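# TIE-BREAKING AND SHARP LEARNING RATES FOR FIRST-PRICE THROTTLING VIA CYCLE CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A first-price throttling market has a unique equilibrium however ties are broken. We show that the tie-breaking rule nevertheless decides how much data is needed to locate it. With $n$ bidders and bids on a grid, the minimax sample complexity of coordinate error $\eta$ is $\Theta(\eta^{-2\kappa})$. The exponent $\kappa$ is $1$ for a fixed priority order and $n$ for a uniformly random order. It is $2^{\lfloor n/2\rfloor}$ for a coin flip between an order and its reverse, and $2^{n-1}$ when one random bidder is moved to the front. No rule is worse than the last. We then determine the exact rate for every bidder in every market by a cycle-contraction algorithm. Finally, under fixed or uniform tie-breaking, we compute the equilibrium coordinates to any precision in polynomial time.

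## 1 INTRODUCTION

Under *throttling*, a platform keeps advertiser $i$ within budget by admitting her to each auction with probability $\theta_i$. These probabilities are the platform's controls, and their equilibrium values must be estimated from past auctions. When bids lie on a grid, the platform must also choose how to break ties.

That choice has been treated as a convention. Chen et al. (2021) use a fixed order and note that their results hold for other priorities. The high-precision algorithm of Anonymous (2027) also accepts arbitrary priorities, and it guarantees a small residual. For coordinate error $\eta$, that paper exhibits a family requiring order $\eta^{-2n}$ samples and leaves the rates beyond this family open. The family uses cyclically rotating priorities, which prompts our question: *does the tie-breaking rule affect how hard the equilibrium is to learn?* It does. At constant accuracy, simple rules separate polynomial, exponential, and doubly exponential sample sizes.

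**The Circulation Obstacle.** When a tied winner withdraws, her payment passes to the next tied bidder and revenue is unchanged. If payments can pass around a cycle, a whole group can withdraw together while its spending barely moves. The group loses money only when several members are absent at once. A further bidder can collect this small loss and pass it back, which squares the loss. A fixed order permits no such cycle. A uniform order puts all tied bidders on one cycle. Rules between these two can nest cycles to depth linear in $n$.

**Main Theorem.** A *rule* $\rho$ is a distribution over priority orders of $[n]$, sampled independently in each auction. Let $\mathcal M_K$ be the class of single-slot markets with i.i.d. bid profiles in $\{0,\dots,K\}^n$, known budgets in $[1/K,K]$, and probability at least $1/4$ that nobody bids. Let $T_\rho(\eta,\alpha)$ be the least number of auctions from which some estimator achieves $\|\widehat\theta-\theta^\star\|_\infty\le\eta$ with probability at least $1-\alpha$ throughout $\mathcal M_K$.

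**Theorem 1.1** (Sample Complexity of Tie-Breaking Rules)**.** *Fix $n\ge2$, $K\ge4n$, and a rule $\rho$. There is a rational $\kappa\in[1,2^{n-1}]$ such that*
$$T_\rho(\eta,\alpha)=\Theta\big(\eta^{-2\kappa}\log(1/\alpha)\big)$$
*as $\eta\downarrow0$, uniformly over $0<\alpha\le1/4$. The exponent takes the following values.*

| Rule | $\kappa$ |
|---|---|
| Fixed order $1,\dots,n$ | $1$ |
| Uniform order, or uniform cyclic shift | $n$ |
| Coin flip between $1,\dots,n$ and $n,\dots,1$ | $2^{\lfloor n/2\rfloor}$ |
| Move a uniform bidder to the front of $1,\dots,n$ | $2^{n-1}$ |

*For these rules and every $\eta\le1/36$,*
$$T_\rho(\eta,\alpha)\ge\tfrac1{16}(9\eta)^{-2\kappa}\log(1/\alpha).\tag{1}$$
*A fixed order needs only $\mathrm{poly}(n,K)\,\eta^{-2}\log(1/\alpha)$ samples. If $K$ is large enough in terms of $\rho$, then $\kappa\ge2$ whenever $\rho$ is not deterministic, and $\kappa\ge n$ whenever every bidder can be ranked first.*

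Thus any randomization forfeits the parametric rate, and the uniform order has the best exponent among rules that let everyone come first. With ten bidders and $\eta=0.01$, move-to-front can require more than $10^{1000}$ auctions. The table remains valid without the condition that some auctions are empty.

**Further Results.** Theorems 5.1 and 5.2 give the optimal rate for each bidder in a given market, including position and matroid markets. The empirical equilibrium attains all these rates at once, without tuning. Corollary 4.4 upgrades polynomial-time residual accuracy to coordinate accuracy in the original fixed-order model and under uniform ties.

### 1.1 Related Work

**Auction Equilibrium Computation.** We build on the structural results of Chen et al. (2021) and on their extension, with a $\mathrm{poly}(N,\log(1/\delta))$ algorithm, by Anonymous (2027). Chen & Daskalakis (2026) obtain logarithmic precision dependence for general $\ell_1$-nonexpansive maps in a real-arithmetic model. These guarantees concern residuals, whose difference from coordinate error was studied by Etessami & Yannakakis (2010). For second-price throttling, coordinate approximation is $\mathsf{FIXP}_a$-complete even under a fixed order (Huang et al., 2026). Chen & Peng (2023) study how tie-breaking affects the complexity of Bayes–Nash equilibria in first-price auctions.

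**Equilibrium Learning.** First-price pacing admits root-$T$ inference under regularity conditions (Liao & Kroer, 2023). The closest results for throttling are in Anonymous (2027). They are the $\eta^{-2n}$ bound for a one-parameter cyclic family, and an $\eta^{-2}$ upper bound when marginal revenues are bounded away from zero. Our lower bound in the second row of the table is their argument. Our upper bounds need no assumption on marginal revenue, and the worst-case exponent rises from their $2n$ to exactly $2^n$.

**Analytic and Combinatorial Methods.** Deriving minimax rates from a modulus of continuity follows Donoho & Liu (1991). Chains of critical components are known to amplify errors by repeated square roots in positive polynomial systems (Esparza et al., 2010). Here revenue must also be conserved, so each stage has to return what it receives. Our contraction resembles the branching algorithm of Edmonds (1967) and the cycle hierarchy of Freidlin & Wentzell (1984). The difference is that an exit is a monomial in the unknowns, so each contraction rescales exponents.

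## 2 PRELIMINARIES

A *context* $Z$ consists of bids $b_i\ge0$ and a priority order for equal bids. Write $k\succ i$ when $k$ beats $i$. Contexts are i.i.d. with law $Q$ and are fully observed. Under independent participation, payments are
$$f_i(\theta;Z)=\theta_ib_i\prod_{k\succ i}(1-\theta_k),\qquad P_i(\theta)=\mathbb Ef_i(\theta;Z).$$
The empirical payments $\widehat P_i$ average $f_i$ over $T$ contexts. Budgets $B_i$ are positive, and $f_i\le RB_i$ for some $R\ge1$. In $\mathcal M_K$ we take $R=K^2$. Put $B(S)=\sum_{i\in S}B_i$, $V_S=\sum_{i\in S}P_i$, and $V=V_{[n]}$.

An *equilibrium* satisfies $P_i\le B_i$ for all $i$, with equality whenever $\theta_i<1$. A *$\delta$-approximate equilibrium* satisfies $P_i\le B_i$, with $P_i\ge(1-\delta)B_i$ whenever $\theta_i<1-\delta$.

Sections 3, 4.1, and 5 allow a context to assign arbitrary nonnegative payments to the members of each participating set, subject to two *entry conditions*. An entrant must not raise any incumbent's payment, and must not lower total revenue. Position and matroid auctions qualify. A context is *empty* if all its payments vanish.

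**Fact 2.1** (Anonymous, 2027, Theorem 4.1 and Lemma B.2)**.** *Under the entry conditions:*

*(a) $P_i=\theta_ic_i(\theta)$, where $c_i$ is multilinear, nonincreasing, and independent of $\theta_i$. For $k\in S$ we have $\partial_kV_S\ge0$. This derivative is positive if $P_k(\theta)>0$ and $\theta_\ell<1$ for all $\ell\in S\setminus\{k\}$.*

*(b) The equilibrium is unique, is the largest budget-feasible vector, and is nondecreasing in the budgets.*

*(c) If payments can be evaluated exactly at rational points in polynomial time, a rational $\delta$-approximate equilibrium is computable in $\mathrm{poly}(N,\log(1/\delta))$ time, where $N$ is the input length.*

**The Budget Path.** Let $\theta(t)$ be the equilibrium for budgets $tB$, so that $\theta^\star=\theta(1)$. The path is nondecreasing, and it is continuous by compactness and uniqueness. We use two comparisons:
$$P(\psi)\le tB\ \Rightarrow\ \psi\le\theta(t),\qquad \big(\forall i:\ \psi_i=1\text{ or }P_i(\psi)\ge tB_i\big)\ \Rightarrow\ \psi\ge\theta(t).\tag{2}$$
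The second holds because $\psi$ is the equilibrium for budgets $\max\{tB_i,P_i(\psi)\}$.

Call $i$ *tight* at $t$ if $P_i(\theta(t))=tB_i$. A bidder tight at $t'$ is tight at every $t<t'$, since $\theta_i(t)=1$ would give $P_i(\theta(t))\ge t'B_i$. Hence there is a threshold $\tau_i\ge0$ such that $i$ is tight for $t\le\tau_i$ and $\theta_i(t)=1$ for $t\ge\tau_i$. A *segment* is an interval $[t,t']$ with no threshold in its interior. Every interval splits into at most $n+1$ segments. The *active* bidders $A=\{i:\tau_i\ge t'\}$ are tight at both ends of a segment, and the others participate fully at both ends.

**Flow Balance.** On a segment, write
$$\theta=\theta(t),\quad\theta'=\theta(t'),\quad\delta=1-t/t',\quad\Delta=\theta'-\theta,\quad x_i=\Delta_i/\theta'_i.$$
For $D\subseteq A$, let $q_i(D)$ be $P_i$ evaluated at $\theta'$ with the coordinates in $D$ set to zero. Let $\mathbf D$ contain each $i$ independently with probability $x_i$. Multilinearity gives $P_i(\theta)=\mathbb Eq_i(\mathbf D)$. For $S\subseteq A$, define
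$$\mathrm{out}_S=\mathbb E\sum_{i\in S}\big[q_i(\varnothing)-q_i(\mathbf D\cap S)\big],\qquad \mathrm{in}_S=\mathbb E\sum_{i\in S}\big[q_i(\mathbf D)-q_i(\mathbf D\cap S)\big].$$
These are the payments that $S$ loses through its own withdrawals and gains through those of others. By Fact 2.1(a), the first sum is nonnegative for every $\mathbf D$, as is each term of the second. Tightness gives
$$\mathrm{out}_S=\mathrm{in}_S+\delta t'B(S).\tag{3}$$

## 3 LEARNING ALONG THE BUDGET PATH

Sampling perturbs a market in many directions. The next two lemmas show that uniform scaling of the budgets is the hardest one, for all bidders at once.

**Lemma 3.1** (Empirical Sandwich)**.** *Let $\widehat\theta(t)$ be the empirical equilibrium for budgets $tB$, where $t\ge1$, and let $0<\varepsilon\le1/2$. With probability at least $1-2n\exp(-T\varepsilon^2/(4R))$,*
$$\theta((1-\varepsilon)t)\le\widehat\theta(t)\le\theta((1+\varepsilon)t).$$

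*Proof.* Both endpoints are deterministic. At either one, $f_i/(tB_i)$ lies in $[0,R]$, has mean at most $3/2$, and has variance at most $3R/2$. Bernstein's inequality bounds the probability of a one-sided deviation $\varepsilon$ by $\exp(-T\varepsilon^2/(4R))$. Outside $2n$ such events, $\widehat P\le tB$ at the lower endpoint, and $\widehat P_i\ge tB_i$ for every bidder with $\theta_i<1$ at the upper endpoint. Apply (2) to the empirical market. □

Let $Q^s$ multiply the law of the nonempty contexts by $s$ and assign the remaining mass to the empty context. Its payments are $sP$, so its equilibrium is $\theta(1/s)$.

**Lemma 3.2** (Two-Point Bound)**.** *Suppose $Q$ gives the empty context probability $p>0$, $Q^s$ is a probability law, and $|\theta_i(1/s)-\theta_i(1)|>2\eta$. Let $\alpha\le1/4$. Estimating coordinate $i$ within $\eta$ with probability $1-\alpha$ under both laws requires*
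$$T\ge\frac{p\log(1/\alpha)}{4(s-1)^2}.$$

*Proof.* We have $\mathrm{KL}(Q^s\|Q)\le\chi^2(Q^s\|Q)=(s-1)^2(1-p)/p$. The estimator distinguishes the two laws with both errors at most $\alpha$. Data processing (Tsybakov, 2009) gives
$$T\,\mathrm{KL}(Q^s\|Q)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac14\log\frac1\alpha.\qquad\square$$

## 4 WORST-CASE EXPONENTS

### 4.1 A Universal Bound

**Proposition 4.1** (Universal Modulus)**.** *Under the entry conditions, for $1/2\le t<t'\le2$,*
$$\|\theta(t')-\theta(t)\|_\infty\le4n(n+1)R\,(1-t/t')^{1/2^{n-1}}.$$

*Proof.* Consider one segment with $A\ne\varnothing$. Label the active bidders so that $x_1\ge\dots\ge x_{|A|}$. Put $x_{|A|+1}=0$ and $X_k=x_1\cdots x_k$, and take $S=[k]$.

The event $S\subseteq\mathbf D$ gives $\mathrm{out}_S\ge X_kt'B(S)$. The sum defining $\mathrm{in}_S$ is at most $RB(S)$ and vanishes when $\mathbf D\subseteq S$, so $\mathrm{in}_S\le nx_{k+1}RB(S)$. By (3),
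$$X_k\le\delta+2nR\,x_{k+1}.$$
Let $M=4nR$, and let $k$ be the first index with $X_k\le2\delta$. It exists because $X_{|A|}\le\delta$. For $\ell<k$ the display gives $x_{\ell+1}\ge X_\ell/M$, hence $X_{\ell+1}/M\ge(X_\ell/M)^2$. Therefore
$$(x_1/M)^{2^{k-1}}\le X_k/M\le\delta.$$
Thus $\Delta_i\le x_1\le M\delta^{1/2^{n-1}}$. Sum over at most $n+1$ segments. □

### 4.2 Bounds for Specific Rules

**Proposition 4.2** (Rule-Dependent Moduli)**.** *Consider a single-slot market with bids in $\{0,\dots,K\}$ and budgets in $[1/K,K]$. For $1/2\le t<t'\le2$,*
$$\|\theta(t')-\theta(t)\|_\infty\le C\,(1-t/t')^{1/\kappa},\qquad\log C\le\mathrm{poly}(n,\log K),$$
*in each of the following cases:*

*(a) a fixed order, with $\kappa=1$ and $C=2n^2(n+1)K^3$;*

*(b) a uniform order or a uniform cyclic shift, with $\kappa=n$;*

*(c) the coin flip, with $\kappa=2^{\lfloor n/2\rfloor}$;*

*(d) arbitrary priorities when at most $d$ bidders ever share a positive bid, with $\kappa=2^{d-1}$.*

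*Proof of (a).* Ties can make marginal revenue vanish, so we tilt revenue toward high-priority bidders. Put $\lambda_i=1-i/(2nK)$ and $\Lambda=\sum_i\lambda_iP_i$.

Suppose $k$ enters and wins. She displaces nobody, or a tied bidder $i>k$, or a bid of at most $(1-1/K)b_k$. In each case the weighted revenue rises by at least $b_k/(2nK)$. On a segment, every active $k$ and every $\psi\le\theta'$ therefore satisfy
$$\partial_k\Lambda(\psi)\ge\frac{c_k(\psi)}{2nK}\ge\frac{c_k(\theta')}{2nK}\ge\frac{t'B_k}{2nK}.$$
Inactive bidders pay no more at $\theta'$ than at $\theta$, so $\Lambda(\theta')-\Lambda(\theta)\le\delta t'B(A)$. Integrating from $\theta$ to $\theta'$ gives $\Delta_k\le2nK\delta B(A)/B_k\le2n^2K^3\delta$. Sum over segments. □

For the other cases, we choose for each active bidder an ordered tie that accounts for a substantial part of her spending. We then follow her lost payment through the bidders ranked below her. Appendix A gives the proofs.

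### 4.3 Matching Markets

In each market below, the empty context has probability $1/2$ and every positive bid equals one. A bidder who sometimes bids has budget $B_i=P_i(\mathbf 1)>0$, and any other bidder has budget one. Thus $\theta^\star=\mathbf1$, and all bidders of the first kind are tight for $t\le1$. For $0<\delta<1$, put
$$r_i=1-\theta_i(1-\delta),\qquad r=\max_ir_i.$$
Call a set $U$ *contested* under $\rho$ if each member comes first within $U$ with positive probability.

**Proposition 4.3** (Matching Lower Moduli)**.** *There are such markets with*

*(a) $r\ge\delta^{1/|U|}$, for any rule and any nonempty contested set $U$;*

*(b) $r\ge\frac14\delta^{1/2^{n-1}}$, under move-to-front;*

*(c) $r\ge\frac12\delta^{1/2^{\lfloor n/2\rfloor}}$, under the coin flip.*

*Proof.* (a) Let exactly the members of $U$ bid in every nonempty context. Summing their payments gives $\prod_{i\in U}r_i=\delta$.

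For (b) and (c) we may assume $r\le1/2$. We use the following observation about nonnegative sequences:
$$Y_{k+1}\le2kY_k^2\ \ (1\le k<m)\quad\Longrightarrow\quad Y_m\le(4Y_1)^{2^{m-1}}.\tag{4}$$
It holds because $4(k+1)Y_{k+1}\le(4kY_k)^2$. Write $X_k=r_1\cdots r_k$.

(b) Let all $n$ bidders bid in every nonempty context, so $B_i=1/(2n)$ and $X_n=\delta$. If the promoted bidder $\ell$ lies in $[k]$, this group wins with probability $1-X_k$. Otherwise it wins with probability $r_\ell(1-X_k)$. Its budget equation is
$$(1-X_k)\Big(k+\sum_{\ell>k}r_\ell\Big)=k(1-\delta).$$
Hence $r_{k+1}\le kX_k/(1-X_k)\le2kX_k$. Applying (4) to $X_k$ gives $\delta\le(4r_1)^{2^{n-1}}$.

(c) Let $h=\lfloor n/2\rfloor$, and rename the first $2h$ bidders $-h,\dots,-1,1,\dots,h$ in increasing order. For each $\ell\in[h]$, use the bidding sets $\{-\ell,1,\dots,h\}$ and $\{\ell,-1,\dots,-h\}$, each with probability $1/(4h)$. The resulting orders are
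$$(-\ell,1,\dots,h),\qquad(\ell,-1,\dots,-h),$$
and their reverses, each listed with probability $1/(8h)$. Symmetry and uniqueness give $r_{-\ell}=r_\ell$.

For $k<h$, let $S=\{\pm1,\dots,\pm k\}$. The reversed orders begin with $\pm h$, so $B(S)=2k/(8h)$. Counting only the payments of $S$ in the displayed orders with $\ell\le k+1$ gives
$$2k\ge2\sum_{\ell\le k}(1-r_\ell X_k)+2r_{k+1}(1-r_1).$$
Thus $r_{k+1}\le2krX_k$, and (4) applies to $Y_k=rX_k$. The equation for total revenue is $\delta=\frac1h\sum_{\ell=1}^h r_\ell X_h$. Consequently $\delta\le Y_h\le(4r^2)^{2^{h-1}}=(2r)^{2^h}$. □

### 4.4 Sample Complexity

*Proof of Theorem 1.1.* Define
$$\omega(\varepsilon)=\sup_{\mathcal M_K}\|\theta(1+\varepsilon)-\theta(1)\|_\infty.$$
For $\varepsilon\le1/4$, apply Lemma 3.1 with $t=1/(1-\varepsilon)$. The estimator lies between $\theta(1)$ and $\theta(1+3\varepsilon)$. Conversely, $\mathcal M_K$ is closed under $Q\mapsto Q^{1/(1+\varepsilon)}$, so Lemma 3.2 applies within the class. We obtain
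$$\omega(3\varepsilon)\le\eta\ \Rightarrow\ T_\rho\le\Big\lceil\frac{4K^2}{\varepsilon^2}\log\frac{2n}\alpha\Big\rceil,\qquad\omega(\varepsilon)>2\eta\ \Rightarrow\ T_\rho\ge\frac{\log(1/\alpha)}{16\varepsilon^2}.\tag{5}$$

Now take a market $Q$ from Proposition 4.3 whose budgets are at least $1/K$. For $\delta\le1/4$ and $s=1/(1-\delta)$, both $Q$ and $Q^s$ belong to $\mathcal M_K$. Their equilibria are at distance $r$, so $\omega(s-1)\ge r$. A singleton is contested under every rule, which gives $\omega(\varepsilon)=\Omega(\varepsilon)$. Proposition 4.1 gives $\omega(\varepsilon)=O(\varepsilon^{1/2^{n-1}})$.

The class $\mathcal M_K$ has finitely many real parameters, and equilibrium is defined by polynomial inequalities. Hence $\omega$ is semialgebraic. Near zero, a positive semialgebraic function is asymptotic to a constant times a rational power (Bochnak et al., 1998). Thus $\omega(\varepsilon)=\Theta(\varepsilon^{1/\kappa})$ for a rational $\kappa\in[1,2^{n-1}]$, and (5) gives the rate.

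Propositions 4.1–4.3 now identify the table. Use a singleton $U$ for the fixed order and $U=[n]$ for the second row. All budgets in these four constructions are at least $1/(4n)$. In each, $r\ge\delta^{1/\kappa}/4$, so $\delta=(9\eta)^\kappa$ gives $r>2\eta$. Lemma 3.2 with $p=1/2$ and $(s-1)^2\le2\delta^2$ proves (1). The polynomial bound for a fixed order follows from (5) and Proposition 4.2(a). None of the upper bounds in the table uses empty contexts.

Finally, two distinct orders disagree on some pair, so a nondeterministic rule has a contested pair. If everyone can be ranked first, then $[n]$ is contested. Proposition 4.3(a) applies once $1/K$ is below its budgets. □

### 4.5 Computing Coordinates

**Corollary 4.4** (High-Precision Coordinates)**.** *Consider a finite rational first-price market of encoding length $N$, with fixed, uniform, or cyclic tie-breaking. A feasible rational $\theta$ with $\|\theta-\theta^\star\|_\infty\le2^{-p}$ is computable in $\mathrm{poly}(N,p)$ time. With a separate priority order for each good and ties among at most $d$ positive bids, the time is $\mathrm{poly}(N,p,2^d)$.*

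*Proof.* Treat the $m$ goods as equally likely contexts, divide budgets by $m$, and clear denominators. Proposition 4.2 then applies with $\log K=\mathrm{poly}(N)$. Payments can be evaluated exactly in polynomial time. For a uniform order, a participant $i$ wins her tie $U$ with probability $\int_0^1\prod_{k\in U\setminus\{i\}}(1-u\theta_k)\,du$.

Use Fact 2.1(c) to compute a $\delta$-approximate equilibrium $\theta$, with $2nR\delta\le1/2$. Feasibility gives $\theta\le\theta^\star$. Obtain $\psi$ by rounding up to one every coordinate that is at least $1-\delta$. Each remaining bidder has $P_i(\psi)\ge(1-\delta-nR\delta)B_i$. By (2), $\psi\ge\theta(1-2nR\delta)$, and so
$$\|\theta-\theta^\star\|_\infty\le\delta+C(2nR\delta)^{1/\kappa}.$$
It suffices to take $\log(1/\delta)=O(\kappa(p+\log C)+\log(nR))$. □

This route is unavailable for the last two rules in the table. The vector $\theta(1-\delta)$ is a $\delta$-approximate equilibrium. By Proposition 4.3, a residual must therefore be doubly exponentially small in $n$ before it guarantees a small constant coordinate error.

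## 5 EXACT EXPONENTS BY CYCLE CONTRACTION

We now fix any market satisfying the entry conditions and determine each bidder's rate. Constants in this section may depend on the market.

### 5.1 The Contraction Algorithm

Let $A$ be the set of bidders tight at $\theta^\star$. For small $\delta$, the interval $[1-\delta,1]$ is a segment with active set $A$. Use the notation of Section 2 with $\theta'=\theta^\star$. For $D\subseteq A$ and $k\in A\setminus D$, write
$$D\to k\ \text{ if }\ q_k(D)>q_k(\varnothing),\qquad D\to0\ \text{ if }\ \sum_{i\in A}q_i(D)<B(A).$$
An arrow records where payments go when $D$ withdraws. An *exit* of $S\subseteq A$ is an arrow $D\to k$ with $D\subseteq S$ and $k\notin S$, where $k=0$ is allowed. For $D\subseteq S$,
$$\sum_{i\in S}[q_i(\varnothing)-q_i(D)]=\Big[B(A)-\sum_{i\in A}q_i(D)\Big]+\sum_{k\in A\setminus S}[q_k(D)-q_k(\varnothing)].\tag{6}$$
All brackets on the right are nonnegative. The left side is therefore positive exactly when $D$ is the source of an exit. Taking $D=S$ shows that every nonempty $S$ has an exit. Given numbers $e_i>0$, the *weight* of an exit is $e(D)=\sum_{i\in D}e_i$.

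**Algorithm 1** Cycle contraction

1. Partition $A$ into singleton clusters, and set every $e_i=1$.
2. For each exit of weight one of a cluster, draw an arc to the cluster containing its target, or to $0$.
3. If this graph has no directed cycle, return $e$.
4. Merge the clusters of any one cycle into a set $S$. Let $m$ be the least weight of an exit of $S$. Replace $e_i$ by $e_i/m$ for $i\in S$, and return to step 2.

The algorithm performs at most $n-1$ contractions.

**Theorem 5.1** (Exact Exponents)**.** *For every $i\in A$, the output satisfies $2^{1-n}\le e_i\le1$. As $\delta\downarrow0$,*
$$\theta_i^\star-\theta_i(1-\delta)=\Theta(\delta^{e_i}),\qquad\theta_i(1+\delta)-\theta_i^\star=O(\delta).$$

*Proof.* Write $\lesssim$ and $\asymp$ for comparisons up to constants as $\delta\downarrow0$, and put $x^D=\prod_{i\in D}x_i$. Since $x\to0$, equation (6) gives
$$\mathrm{out}_S\asymp\max\{x^D:\ D\to k\text{ is an exit of }S\}.\tag{7}$$
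We maintain two properties of every cluster $S$. Its least exit weight is one, and
$$x_i\asymp(\mathrm{out}_S)^{e_i}\qquad(i\in S).\tag{8}$$
They hold initially because $\mathrm{out}_{\{i\}}=x_iB_i$.

Outflow cannot decrease in order of magnitude along an arc. Indeed, let $D\to k$ be an exit of $S$ of weight one, so that $x^D\asymp\mathrm{out}_S$. If $k$ lies in another cluster $S'$, then $D\cap S'=\varnothing$, and the event $\mathbf D=D$ gives $x^D\lesssim\mathrm{in}_{S'}$. By (3),
$$\mathrm{out}_S\lesssim\mathrm{out}_{S'}.$$
If $k=0$, then (7) for $A$ gives $\mathrm{out}_S\lesssim\mathrm{out}_A=\delta B(A)$, because $\mathrm{in}_A=0$.

The clusters on a cycle therefore have outflows of a common order $\varphi\to0$. On their union $S$ we have $x_i\asymp\varphi^{e_i}$, and (7) gives $\mathrm{out}_S\asymp\varphi^m$. Dividing by $m$ restores both properties.

At termination the graph is acyclic and every cluster has an outgoing arc. Every cluster thus has a path to $0$, so $\mathrm{out}_S\lesssim\delta$. Equation (3) gives $\mathrm{out}_S\ge\delta B(S)$. By (8), $x_i\asymp\delta^{e_i}$, which is the first estimate. Equation (3) for $\{i\}$ gives $x_i\ge\delta$, so $e_i\le1$. Proposition 4.1 gives $e_i\ge2^{1-n}$.

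For the second estimate, only the bidders in $S=\{k:\theta_k^\star<1\}$ can move when budgets rise. For $k\in S$, monotonicity and multilinearity give
$$\delta B(S)\ge V_S(\theta(1+\delta))-V_S(\theta^\star)\ge\big(\theta_k(1+\delta)-\theta_k^\star\big)\,\partial_kV_S(\theta^\star).$$
The derivative is positive by Fact 2.1(a). □

**Reading Arrows from Priorities.** In a finite single-slot market, list the positive bidders for each good in winning order, and put $F=\{i:\theta_i^\star=1\}$. Withdrawing $D$ raises the probability that a prefix $J$ is entirely absent exactly when $D\cap J\ne\varnothing$ and $J\cap F\subseteq D$. Such a prefix gives $D\to k$ if the next bidder $k$ lies in $A\setminus D$. It gives $D\to0$ if the list ends, the bid drops, or the next bidder lies outside $A$.

The minimal sources are thus sets $J\cap F$ or singletons. Given $A$ and $F$, the algorithm uses polynomially many arithmetic operations. Its output depends only on the orders and their ties, and not on the sizes of the bids.

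### 5.2 Optimal Rates for Each Bidder

Let $\mathcal N_\varepsilon$ consist of the laws whose density relative to $Q$ on nonempty contexts lies in $[1-\varepsilon,1+\varepsilon]$.

**Theorem 5.2** (Local Minimax Rates)**.** *Suppose the empty context has probability $p>0$. There are constants $c,C,\varepsilon_0>0$ such that the following holds whenever $\alpha\le1/4$ and $\varepsilon:=\sqrt{\log(1/\alpha)/T}\le\varepsilon_0$.*

*(a) Under every law in $\mathcal N_\varepsilon$, with probability at least $1-\alpha$, the empirical equilibrium has error at most $C\varepsilon^{e_i}$ for all $i\in A$ and zero error elsewhere.*

*(b) For each $i\in A$, every estimator has error at least $c\varepsilon^{e_i}$ with probability greater than $\alpha$ under some law in $\mathcal N_\varepsilon$.*

*Proof.* By (2), the budget path of a law in $\mathcal N_\varepsilon$ lies between $\theta(t/(1+\varepsilon))$ and $\theta(t/(1-\varepsilon))$. Apply Lemma 3.1 to that law with $t=1$ and accuracy $\varepsilon\sqrt{4R(1+\log2n)}$. With probability at least $1-\alpha$, both its true and its empirical equilibrium lie between $\theta(1-O(\varepsilon))$ and $\theta(1+O(\varepsilon))$. Theorem 5.1 gives (a) for $i\in A$. The other bidders have $\tau_i<1$ and equal one throughout this range.

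For (b), take $s=1+\varepsilon\sqrt p/3$. The equilibria of $Q$ and $Q^s$ differ by $\Theta(\varepsilon^{e_i})$ in coordinate $i$. By Lemma 3.2, estimating both within a third of this distance would require $9T/4$ samples. □

**Proposition 5.3** (All Rational Exponents Occur)**.** *Every rational number in $(0,1]$ is the exponent of a bidder in a single-slot market with unit bids.*

*Proof.* Write the number as $a/b$ with $1\le a\le b$ and $b\ge2$. Use bidders $1,\dots,b,v$. Take one good for each cyclic shift of $(1,\dots,b)$, and two more with orders $(v,1,\dots,b)$ and $(1,\dots,a,v,a+1,\dots,b)$. Set $B=P(\mathbf1)$.

Contract the cycle on $[b]$. Its lightest exit is $[a]\to v$, so its members receive weight $1/a$. The arrow $\{v\}\to1$ closes a second cycle. The lightest exit of the union is $[b]\to0$, of weight $b/a$. Hence $e_v=a/b$. □

**Limiting Continuation Speeds.** The ideal continuation path of Anonymous (2027) follows $\theta(t)$ in the logits $u_0$ of $t$ and $u_i$ of $\theta_i$. The path is semialgebraic, so its Puiseux expansion at $t=1$ can be differentiated. For a tight bidder with $\theta_i^\star=1$, Theorem 5.1 then gives $du_i/du_0\to e_i$ as $t\uparrow1$. Her limiting relative speed is therefore her learning exponent. For example, the limiting direction $(1/2,1/4,1/4)$ in Appendix A.3 of that paper corresponds to $e_1=e_2=1/2$ and to estimation error $T^{-1/4}$.

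## 6 CONCLUSION

Tie-breaking determines whether payments can circulate among bidders, and the nesting of these cycles determines the learning rate. A fixed order gives parametric estimation and polynomial-time computation of the coordinates. A uniform order preserves the second guarantee. Partial randomization can be exponentially worse in the exponent.

Like the earlier cyclic family, the slow instances lie near markets in which some bidder exactly exhausts her budget at full participation. For rules outside the table, we prove that $\kappa$ exists but give no formula for it, and we do not rule out a dependence on $K$. It remains open whether $\kappa$ can be computed efficiently from the support of the rule.

## AI USE STATEMENT

An AI system produced the results and text. The proofs have not been independently refereed or machine-checked.

## A PROOF OF THE RULE-DEPENDENT MODULI

We prove Proposition 4.2(b)–(d) on one segment in $[1/2,2]$. Summing over segments costs a factor $n+1$. Put $z_k=\Delta_k+\delta$, so that $z_k=\delta$ for inactive bidders. In this appendix, $\lesssim$ hides factors $2^{\mathrm{poly}(n,\log K)}$.

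### A.1 Heavy Tails

Let $\sigma$ be a nonempty ordered list of distinct bidders. Let $E_\sigma$ be the event that its members are exactly the bidders making some common bid $b>0$, in that priority order. Define
$$W_\sigma(\psi)=\mathbb E\Big[\mathbf 1_{E_\sigma}\,b\prod_{\ell:\,b_\ell>b}(1-\psi_\ell)\Big].$$
Then
$$c_i(\psi)=\sum_{\sigma\ni i}W_\sigma(\psi)\prod_{\ell\text{ before }i\text{ in }\sigma}(1-\psi_\ell),\tag{9}$$
and every summand is nonincreasing in $\psi$. A suffix $(k_1,\dots,k_m)$ of $\sigma$ is a *heavy tail* if the summand of $c_{k_1}(\theta')$ indexed by $\sigma$ is at least $1/(6K(n!)^2)$.

An active bidder has $c_i(\theta')\ge t'B_i\ge1/(2K)$, and there are at most $3\,n!$ lists. She therefore heads a heavy tail whose summand is at least $1/(6K\,n!)$. Fix one such tail for each active bidder.

**Lemma A.1.** *There is $H\ge1$ with $\log H\le\mathrm{poly}(n,\log K)$ such that every heavy tail satisfies*
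$$z_{k_1}\cdots z_{k_j}\le Hz_{k_{j+1}}\quad(1\le j<m),\qquad z_{k_1}\cdots z_{k_m}\le H\delta.\tag{10}$$
*Consequently,*
$$z_{k_1}\le H\delta^{1/2^{m-1}}.\tag{11}$$

*Proof.* We first bound the changes in revenue and conditional payments from above. Tightness on $A$ gives
$$\big[V(\theta')-V(\theta)\big]+\sum_{k\notin A}\big[c_k(\theta)-c_k(\theta')\big]=\delta t'B(A),$$
and each bracket is nonnegative. An active bidder has $\theta'_k\ge\theta_k\ge t/R\ge1/(2R)$, so
$$c_k(\theta)-c_k(\theta')=\frac{tB_k}{\theta_k}-\frac{t'B_k}{\theta'_k}\le8KR^2\Delta_k.$$
Together these give
$$V(\theta')-V(\theta)\lesssim\delta,\qquad c_k(\theta)-c_k(\theta')\lesssim z_k\quad\text{for every }k.\tag{12}$$

For the lower bounds, we use $\prod_\ell(y_\ell+\Delta_\ell)-\prod_\ell y_\ell\ge\prod_\ell\Delta_\ell$, valid for a nonempty product with $y_\ell\ge0$. Retain only the summand $\sigma$ in (9) for bidder $k_{j+1}$. Heaviness gives
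$$\Delta_{k_1}\cdots\Delta_{k_j}\lesssim c_{k_{j+1}}(\theta)-c_{k_{j+1}}(\theta').$$
Since bids are integers,
$$V(\psi)=\mathbb E\sum_{b=1}^K\Big[1-\prod_{\ell:\,b_\ell\ge b}(1-\psi_\ell)\Big].$$
Every term is nondecreasing. On $E_\sigma$, retain only the term whose index is the common bid of $\sigma$. This bid is at most $K$, so
$$K\big[V(\theta')-V(\theta)\big]\ge W_\sigma(\theta)\prod_{\ell\in\sigma}(1-\theta_\ell)-W_\sigma(\theta')\prod_{\ell\in\sigma}(1-\theta'_\ell)\gtrsim\Delta_{k_1}\cdots\Delta_{k_m}.$$
Combining these bounds with (12) and $\prod z_\ell\le\prod\Delta_\ell+2^n\delta$ proves (10).

Finally, put $Y_j=z_{k_1}\cdots z_{k_j}/H$. Then (10) gives $Y_{j+1}\ge Y_j^2$ and $Y_m\le\delta$, which proves (11). □

### A.2 The Three Cases

**Bounded Ties.** Every heavy tail has length at most $d$, so (11) proves (d).

**Uniform Orders and Cyclic Shifts.** Let $i$ be active. Let $\sigma$ be the list containing her chosen tail, and let $U$ be its set of members. Then $W_\sigma(\theta')\ge1/(6K\,n!)$. Under either rule, each cyclic shift of the increasing order on $U$ has probability at least $1/n!$, independently of the bids. Every such shift is therefore a heavy tail in its entirety.

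Applying (10) with $j=1$ around the cycle gives $z_i\le H^{n-1}z_\ell$ for all $\ell\in U$. The last inequality in (10) gives $\prod_{\ell\in U}z_\ell\le H\delta$. Hence $z_i\le H^n\delta^{1/|U|}\le H^n\delta^{1/n}$, proving (b).

**The Coin Flip.** Every heavy tail is increasing or decreasing in bidder index. Call the second member of an active bidder's chosen tail her *successor*. By (10), her value of $z$ is at most $H$ times that of her successor.

Follow successors from bidder $i$. If the walk reaches an inactive bidder or a tail of length one, then $z_i\le H^n\delta$. Otherwise it enters a cycle. Let $k$ be the largest index on that cycle. The tail of $k$ is decreasing, so its length is at most $k$. The tail of her predecessor on the cycle is increasing and has $k$ in second place, so its length is at most $n-k+2$.

One of these two lengths is at most $\lfloor n/2\rfloor+1$. Both bidders are reached from $i$ within $n-1$ steps. Applying (11) to the shorter tail gives
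$$z_i\le H^n\delta^{1/2^{\lfloor n/2\rfloor}},$$
which proves (c). □
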